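\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sharp Non-Ergodic Complexity of Inexact Primal-Dual\\
Gradient Projection Methods on Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
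In this paper, we study the gradient projection method in which each projection
subproblem is stopped once a fraction $\gamma$ of its duality gap is closed.
Zhang, Wang, Wang and Yang proved that the average of the first $k$ optimality
residuals is $O(1/k)$. For constant stepsizes, we determine the worst-case sum of
the residuals over \emph{every} finite set of iterations, up to a factor depending
only on $\gamma$. It is proportional to a density of the set raised to the power
$\sqrt\gamma$. The objective may be nonconvex, and the set of the first $k$
iterations gives back the ergodic bound with the same constant. For convex
objectives, the last iterate has worst-case rate $\Theta(k^{-\sqrt\gamma})$, and
the rate $O(1/k)$ extends to all power means of order below $1/(1-\sqrt\gamma)$
over the iterations $k,\dots,2k-1$. These rates allow nonsummable relaxation
parameters. A bound with a smaller exponent is proved for the method with line
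search.
\end{abstract}

\noindent\textbf{Keywords:} Inexact optimization, gradient projection methods,
last-iterate convergence, worst-case complexity, weak convexity.

\section{Introduction}

This paper concerns the minimization of a smooth, possibly nonconvex function $f$
over a closed convex set $\Omega$, a model that is common in statistics, signal
processing and machine learning. The Gradient Projection Method (GPM) solves it by
alternating a gradient step with stepsize $\beta$ and a projection onto $\Omega$.
When the projection requires an iterative solver, it is natural to stop that solver
early.

Birgin, Mart\'inez and Raydan \cite{BMR} accept a feasible point that achieves a
fixed fraction of the best possible reduction of the subproblem objective.
Bonettini et al.\ \cite{BLPP} certify this condition with a dual point. The Inexact
Gradient Projection Method (IGPM) of Zhang, Wang, Wang and Yang \cite{ZWWY} uses
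such a primal-dual test, with a threshold $\gamma\in(0,1)$ and relaxation
parameters $\omega_t\ge0$. Let
$E(\bx)=\|\bx-\mathcal P_\Omega(\bx-\beta\nabla f(\bx))\|^2$ be the optimality
residual. If $\nabla f$ is $L$-Lipschitz, $f\ge\underline f$ and $\beta\le1/L$,
then their main complexity result \cite[Theorem 3.8]{ZWWY} is
\begin{equation}\label{old}
\frac1k\sum_{t=0}^{k-1}E(\bx_t)\le\frac{2}{\gamma k}
\Big(\beta(f(\bx_0)-\underline f)+(1-\gamma)\sum_{t=0}^\infty\omega_t\Big).
\end{equation}
A version with line search is \cite[Theorem 3.9]{ZWWY}.

The order $1/k$ of this average cannot be improved. However, \eqref{old} allows
the whole sum to be carried by a few late iterations, and for a prescribed iterate
$\bx_k$ it gives only an $O(1)$ bound. For convex $f$ and exact projections the
residual is nonincreasing \cite[Chapter 10]{Beck}, so the ergodic rate passes to
the last iterate. This monotonicity is lost when the projections are inexact.

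Related analyses leave the same question open. Lee and Wright \cite{LW} allow
variable metrics and convex regularizers, and in the nonconvex case they bound the
best residual. For convex problems, \cite{LW,PZZ} give rates for objective values
under a level-set assumption. Ferreira, Lemes and Prudente \cite{FLP} obtain
complexity bounds under a stricter projection test. For unconstrained convex
problems with relative gradient errors, Vernimmen and Glineur \cite{VG} analyse the
worst case of one step, with tightness completed by Zhao \cite{Zhao}. Their
$O(1/k)$ bound for $k$ steps again concerns the best iterate. Mei \cite{Mei} finds
the exact factor by which a stationarity measure can grow in one inexact proximal
gradient step, under a relative residual test. To our knowledge, no last-iterate
rate in terms of $f(\bx_0)-\underline f$ is known for the residual of IGPM.

In this paper, we replace $\{0,\dots,k-1\}$ in \eqref{old} by an arbitrary finite
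set $S$ of iterations. Let $\mu\in[0,L]$ be such that $f+\frac\mu2\|\cdot\|^2$ is
convex. Let $\rho(S)$ be the largest proportion that $S$ occupies in an interval of
iterations which either starts at $0$ or has length at least $1/(\beta\mu)$. For
$\omega_t\equiv0$ and every $\beta\le1/L$, we prove
\begin{equation}\label{main}
\frac\gamma3\,\rho(S)^{\sqrt\gamma}\ \le\
\sup\frac{\sum_{t\in S}E(\bx_t)}{\beta(f(\bx_0)-\underline f)}\ \le\
\frac2\gamma\min\big\{1,\,23\,\rho(S)^{\sqrt\gamma}\big\}.
\end{equation}
The supremum is over all dimensions $n$, sets $\Omega$, objectives with constants
$L$ and $\mu$ on $\R^n$, and runs of the method. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{t.main} proves the upper bound for arbitrary relaxation
parameters. The choice $S=\{0,\dots,k-1\}$ gives \eqref{old}.
Theorem~\ref{t.lower} proves the lower bound for every $S$.

\item For convex $f$ and $\omega_t=O(1/t)$, we obtain
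$E(\bx_k)=O(k^{-\sqrt\gamma})$, and the rate $O(1/k)$ for power means of order
$s<1/(1-\sqrt\gamma)$ (Corollary~\ref{c.rates}). Neither the exponent nor the limit
on $s$ can be raised. With nondecreasing thresholds $\gamma_k$, the last iterate has
worst-case rate $O(1/k)$ if and only if $1-\gamma_k=O(1/\log k)$
(Corollary~\ref{c.iff}).

\item The sharp exponent uses the constants $L$ and $\mu$ on all of $\R^n$, whereas
\cite{ZWWY} assumes smoothness on $\Omega$ only. Theorem~\ref{t.ls} treats that
weaker setting, and also the line search, with a smaller exponent that we do not
claim to be optimal.
\end{itemize}

Several known ideas enter the proofs. We use the forward-backward envelope
\cite{STP} as a function of the point to be projected, in the spirit of Toland
duality \cite{Toland} and of the backward-forward algorithm \cite{APR}. Using
iterates as comparison points is familiar from last-iterate analyses of subgradient
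methods \cite{SZ,ZG}. Our procedure for growing and merging intervals is a discrete
relative of the rising sun lemma \cite{Riesz} and of the ball construction of
Jerrard and Sandier \cite{Jerrard,Sandier}. The form of \eqref{main} was suggested
by Astala's area distortion theorem \cite{Astala}.

\subsection{Organization}
The algorithms are recalled in \S\ref{s.alg}, and the upper bounds are proved in
\S\ref{s.ca}. In \S\ref{s.lower} we construct matching examples on the nonnegative
orthant. We conclude in \S\ref{s.c}.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean. We write $\mathcal P_\Omega$, $\delta_\Omega$ and
$\delta^*_\Omega$ for the projection onto $\Omega$, its indicator and its support
function, and we set $s_+=\max\{s,0\}$. Inequalities and minima of vectors are
componentwise. For integers $0\le i<j$, the \emph{interval} $[i,j)$ is the set
$\{i,\dots,j-1\}$. Given $\kappa\ge0$, it is \emph{$\kappa$-admissible} if $i=0$ or
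$\kappa(j-i)\ge1$. For a finite nonempty set $S$ of nonnegative integers and for
$\lambda\in(0,1]$, we define
\[
\rho_\kappa(S):=\max_{I\ \kappa\text{-admissible}}\frac{|S\cap I|}{|I|}\in(0,1],
\qquad \chi_\lambda(s):=\min\{1,23s^\lambda\}.
\]
Thus $\rho=\rho_{\beta\mu}$ in \eqref{main}. When a horizon $k$ is fixed,
$\omega_{[1]}\ge\dots\ge\omega_{[k]}$ are the numbers
$\omega_0,\dots,\omega_{k-1}$ in nonincreasing order, and likewise for other
sequences.

\section{Algorithm Description}\label{s.alg}

In this section, we recall the two methods of \cite{ZWWY} for the problem
\[
\min\ f(\bx)\quad\text{s.t.}\quad\bx\in\Omega,
\]
where $\Omega\subseteq\R^n$ is nonempty, closed and convex. At $\bx_t\in\Omega$,
let $\bg_t=\nabla f(\bx_t)$ and $\bv_t=\bx_t-\beta\bg_t$. The projection subproblem
and its dual have the objectives
\[
p(\bz;\bx_t)=\tfrac12\|\bz-\bv_t\|^2+\delta_\Omega(\bz),\qquad
q(\bu;\bx_t)=-\tfrac12\|\bu-\bv_t\|^2-\delta_\Omega^*(\bu)+\tfrac12\|\bv_t\|^2 .
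\]
The primal solution is $\bz_t^*=\mathcal P_\Omega(\bv_t)$. A point $\bz\in\Omega$
reduces the primal objective by
\begin{equation}\label{dp}
\Delta p(\bz;\bx_t):=p(\bx_t;\bx_t)-p(\bz;\bx_t)
=-\beta\la\bg_t,\bz-\bx_t\ra-\tfrac12\|\bz-\bx_t\|^2 .
\end{equation}
Since $p(\cdot;\bx_t)$ is $1$-strongly convex,
\begin{equation}\label{Edp}
E(\bx_t)=\|\bx_t-\bz_t^*\|^2\le2\Delta p(\bz_t^*;\bx_t).
\end{equation}

Fix $\gamma\in(0,1)$ and $\omega_t\ge0$. The subproblem solver stops when it has
found $\bz_t\in\Omega$ with $\Delta p(\bz_t;\bx_t)\ge0$ and a dual point $\bu_t$
such that
\[
\Delta p(\bz_t;\bx_t)+\omega_t\ge
\gamma\big(p(\bx_t;\bx_t)-q(\bu_t;\bx_t)+\omega_t\big).
\]
By weak duality, an accepted point satisfies
\begin{equation}\label{crit}
\boxed{\ \Delta p(\bz_t;\bx_t)\ge
\big(\gamma\Delta p(\bz_t^*;\bx_t)-(1-\gamma)\omega_t\big)_+ .\ }
\end{equation}
Conversely, by strong duality, any $\bz_t\in\Omega$ satisfying \eqref{crit} is
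accepted when $\bu_t$ is dual optimal. Both methods start from $\bx_0\in\Omega$,
and we let them run indefinitely.

\medskip\noindent\textbf{Algorithm 1 (IGPM without line search).}
Choose $0<\beta\le1/L$. For $t=0,1,\dots$, find $\bz_t\in\Omega$ satisfying
\eqref{crit} and set $\bx_{t+1}=\bz_t$.

\medskip\noindent\textbf{Algorithm 2 (IGPM with line search).}
Choose $\beta>0$, $\eta,\theta\in(0,1)$ and $\alpha\in(0,1]$. For $t=0,1,\dots$,
find $\bz_t\in\Omega$ satisfying \eqref{crit} and let $\bd_t=\bz_t-\bx_t$. Set
$\bx_{t+1}=\bx_t+\alpha_t\bd_t$, where $\alpha_t$ is the largest element of
$\{\alpha,\theta\alpha,\theta^2\alpha,\dots\}$ with
\begin{equation}\label{armijo}
f(\bx_t+\alpha_t\bd_t)\le f(\bx_t)+\eta\alpha_t\la\bg_t,\bd_t\ra .
\end{equation}

Even for $\omega_t=0$, condition \eqref{crit} does not bound the projection error
by a multiple of $\|\bx_t-\bz_t^*\|$. Take $\Omega=\R\times\R_+$,
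$\bx_t=(0,\epsilon)$ and $\beta\bg_t=(0,1)$ with $0<\epsilon\le1$. Then
$\bz_t^*=\bm0$, and the point $(\sqrt{(1-\gamma)\epsilon},0)$ is accepted. We
therefore work with the values $\Delta p$ throughout.

\section{Convergence Analysis}\label{s.ca}

In this section, we prove the upper bounds under the following assumption.

\begin{assumption}\label{ass}
There are constants $\underline f$, $L>0$ and $\mu\in[0,L]$ such that
\begin{enumerate}
\item[(i)] $f\ge\underline f$ on $\Omega$;
\item[(ii)] $\nabla f$ is $L$-Lipschitz on $\Omega$, and
$f+\frac\mu2\|\cdot\|^2$ is convex on $\Omega$.
\end{enumerate}
We say that the assumption holds \emph{globally} if (ii) holds on $\R^n$.
\end{assumption}

Lipschitz continuity of $\nabla f$ always permits the choice $\mu=L$, so the
convexity condition only names a constant. We do not assume that $\{\omega_t\}$ is
summable.

\subsection{An estimate on sets of iterations}

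We first isolate the inequalities shared by both algorithms. In this subsection,
fix $\lambda\in(0,1]$ and $\kappa\ge0$, and let $\nu=\kappa/(1+\kappa)$. Consider
real numbers $F_t$, $D_t$, $\varepsilon_t$ with $\varepsilon_t\ge0$, and vectors
$\bV_t,\bG_t$, such that for all $i,j,t\ge0$,
\begin{align}
F_j-D_j&\ge F_i-D_i+\la\bG_i,\bV_j-\bV_i\ra-\tfrac\nu2\|\bV_j-\bV_i\|^2,
\tag{H1}\label{H1}\\
D_t&\ge\tfrac12\|\bG_t\|^2,\tag{H2}\label{H2}\\
F_t-F_{t+1}&\ge\tfrac{1-\nu}2\|\bV_{t+1}-\bV_t\|^2
+(\lambda^2D_t-\varepsilon_t)_+.\tag{H3}\label{H3}
\end{align}
We measure the progress made on an interval $[i,j)$ by
\[
J(i,j):=F_i-F_j-\frac{c_{j-i}}2\|\bV_j-\bV_i\|^2,
\qquad c_N:=\Big(\frac1N-\nu\Big)_+ .
\]

\begin{lemma}\label{l.super}
For $i<l<j$ we have $J(i,j)\ge J(i,l)+J(l,j)$. Moreover, $J(i,j)\ge0$ for all
$i<j$.
\end{lemma}

\begin{proof}
Let $N=j-i$. Since $Nc_N=(1-\nu N)_+$ is nonincreasing in $N$, the Cauchy--Schwarz
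inequality gives
\[
c_{l-i}\|\bV_l-\bV_i\|^2+c_{j-l}\|\bV_j-\bV_l\|^2
\ge Nc_N\Big(\frac{\|\bV_l-\bV_i\|^2}{l-i}+\frac{\|\bV_j-\bV_l\|^2}{j-l}\Big)
\ge c_N\|\bV_j-\bV_i\|^2 .
\]
This proves the first claim. The second follows because $J(t,t+1)\ge0$ by
\eqref{H3}.
\end{proof}

Next we show that extending an interval to the left increases $J$ by a
multiplicative factor, up to terms attached to the left endpoint.

\begin{lemma}\label{l.ext}
Let $1\le i<j$, $N=j-i+1$ and $a\in[0,1]$. If $\nu N\le1$, then
\[
J(i-1,j)-\Gamma(a,N)D_{i-1}\ge(1+ac_N)J(i,j)-aD_i-\varepsilon_{i-1},
\]
where $\Gamma(a,N):=1-(1-\lambda^2)\dfrac{1+a/N}{1+a}$.
\end{lemma}

\begin{proof}
Write $c=c_N=1/N-\nu$, $\Gamma=\Gamma(a,N)$, $\bd=\bV_i-\bV_{i-1}$ and
$\bW=\bV_j-\bV_i$. Put
\[
\zeta=\frac{1-1/N}{1+a}>0,\qquad \xi=\frac{1+a/N}{1+a}\in(0,1].
\]
Then $1-\xi=a\zeta$ and $\xi-\nu=\zeta+c$. By \eqref{H3} and \eqref{H1},
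respectively,
\begin{align*}
F_{i-1}-F_i&\ge\lambda^2D_{i-1}-\varepsilon_{i-1}+\tfrac{1-\nu}2\|\bd\|^2,\\
F_{i-1}-F_i&\ge D_{i-1}-D_i-\la\bG_i,\bd\ra-\tfrac\nu2\|\bd\|^2 .
\end{align*}
Combine these with weights $\xi$ and $1-\xi$, and substitute the result into
$J(i-1,j)=F_{i-1}-F_j-\frac c2\|\bW+\bd\|^2$. The quantity
$A:=J(i-1,j)-\Gamma D_{i-1}+\varepsilon_{i-1}$ then satisfies
\begin{align*}
A&\ge F_i-F_j-a\zeta D_i-\tfrac c2\|\bW\|^2
+\tfrac\zeta2\|\bd\|^2-\la a\zeta\bG_i+c\bW,\bd\ra\\
&\ge F_i-F_j-a\zeta D_i-\tfrac{a^2\zeta}2\|\bG_i\|^2-ac\la\bG_i,\bW\ra
-\tfrac12\big(c+c^2/\zeta\big)\|\bW\|^2,
\end{align*}
where the second line minimizes over $\bd$. By \eqref{H1} and $D_j\ge0$,
\[
-\la\bG_i,\bW\ra\ge F_i-F_j-D_i-\tfrac\nu2\|\bW\|^2 .
\]
Using this, \eqref{H2}, and $a\zeta+a^2\zeta+ac=a(1-\nu)\le a$, we obtain
\[
A\ge(1+ac)(F_i-F_j)-aD_i-\tfrac12\big(c+c^2/\zeta+ac\nu\big)\|\bW\|^2 .
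\]
It remains to check that $c+c^2/\zeta+ac\nu\le(1+ac)c_{N-1}$. Let
$y=1-\nu N\in[0,1]$, so that $c=y/N$, $\nu=(1-y)/N$ and
$c_{N-1}=c+\frac1{N(N-1)}$. Expanding gives
\[
N^2(N-1)\Big[(1+ac)c_{N-1}-c-\frac{c^2}\zeta-ac\nu\Big]
=(1-y)\big[N(1+y)-ay(N-2)\big]\ge0 .\qedhere
\]
\end{proof}

As $N\to\infty$, the endpoint terms telescope when $\Gamma(a,N)=a$, that is, when
$a=\lambda$. This is the origin of the exponent. For finite $N$ we let $a$ approach
$\lambda$ gradually. Given $\rho\in(0,1]$, define for $r\ge1$
\[
a(r):=\Big(\lambda-\frac2r\Big)_+,\qquad
w(r):=\exp\Big(-\int_1^r\Big(\lambda-\frac3s\Big)_+(1-\rho s)_+\,\frac{ds}s\Big).
\]
The function $a$ is nondecreasing and $w$ is nonincreasing. On $[1,2]$ we have
$a=0$ and $w=1$.

\begin{lemma}\label{l.w}
Let $1\le r\le1/\rho$. Then $w(r)\le\chi_\lambda(1/r)$. If, in addition, an integer
$N\ge\max\{2,r\}$ satisfies $\nu N\le\rho r$, then $r'=r(1+1/N)$ satisfies
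\begin{equation}\label{w}
w(r)\le(1+a(r)c_N)\,w(r')\qquad\text{and}\qquad
w(r)a(r')\le w(r')\,\Gamma(a(r),N).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $r\ge3/\lambda$. On $[3/\lambda,r]$, the integrand in the definition of $w$
is at least $\lambda/s-3/s^2-\lambda\rho$. Hence
$-\log w(r)\ge\lambda\log(\lambda r/3)-2\lambda$, which means
$w(r)\le(3e^2/\lambda)^\lambda r^{-\lambda}$. For $r<3/\lambda$ this bound holds
because $w\le1$. The function $(3e^2/\lambda)^\lambda$ increases on $(0,1]$ and
$3e^2<23$, so the first claim follows.

Write $a=a(r)$ and $a'=a(r')$. For $s\in[r,r']$ we have $s\le3r/2$, so
$(\lambda-3/s)_+\le a$. Also $(1-\rho s)_+\le1-\nu N=Nc_N$. Since $aNc_N\le1$,
Bernoulli's inequality gives
\[
w(r)/w(r')\le(1+1/N)^{aNc_N}\le1+ac_N\le1+a/N .
\]
This proves the first inequality in \eqref{w}. For the second, it suffices to show
$(1+a/N)a'\le\Gamma(a,N)$, or equivalently
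$a'+\frac{1-\lambda^2}{1+a}\le(1+a/N)^{-1}$. As $(1+a/N)^{-1}\ge1-a/N$, this
follows from
\begin{equation}\label{ric}
a'-a+\frac aN\le\frac{\lambda^2-a^2}{1+a}.
\end{equation}
If $r\le2/\lambda$, then $a=0$ and $r'\le2/\lambda+1$. Thus
$a'\le\lambda^2/(2+\lambda)$, and \eqref{ric} holds. If $r>2/\lambda$, then
$\lambda-a=2/r$ and $a'-a=(\lambda-a)/(N+1)$. Therefore
\[
a'-a+\frac aN\le\frac\lambda N\le\frac\lambda r\le\lambda(\lambda-a)
\le\frac{(\lambda+a)(\lambda-a)}{1+a},
\]
which is \eqref{ric}.
\end{proof}

We can now prove the basic estimate. We grow intervals to the left of $S$, always
extending the one in which $S$ is densest, and merge two intervals when they meet.

\begin{proposition}\label{p.set}
Suppose \eqref{H1}--\eqref{H3} hold. For every $k\ge1$ and every nonempty
$S\subseteq[0,k)$,
\[
\sum_{t\in S}\big(J(t,t+1)+\varepsilon_t\big)\le
\chi_\lambda(\rho_\kappa(S))\,(F_0-F_k)
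+\sum_{l=1}^k\chi_\lambda(|S|/l)\,\varepsilon_{[l]} .
\]
\end{proposition}

\begin{proof}
Use $\rho=\rho_\kappa(S)$ in the definition of $w$. We maintain a number
$r\in[1,1/\rho]$ and a family of intervals in $[0,k)$, called blocks. The blocks
cover $S$, each of them meets $S$, and no two overlap or are adjacent. For an index
$t$ in a block, $r_t$ is the value of $r$ when $t$ was first covered. For a block
$B=[i,j)$, write $J(B)=J(i,j)$ and
\begin{gather*}
m(B)=|S\cap B|,\qquad R(B)=\frac{|B|+1}{m(B)},\\
X(B)=\sum_{t\in S\cap B}\big(J(t,t+1)+\varepsilon_t\big)
-\sum_{t\in B}w(r_t)\varepsilon_t .
\end{gather*}
Every block $B=[i,j)$ will satisfy
\begin{gather}
|B|/m(B)\le r\le R(B),\label{I1}\\
w(R(B))\,J(B)\ge w(r)\,a(R(B))\,D_i+X(B).\label{I2}
\end{gather}
Initially $r=1$, and the blocks are the maximal intervals contained in $S$. Then
$R(B)\in(1,2]$, so \eqref{I1} holds and \eqref{I2} follows from
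Lemma~\ref{l.super}. We repeat the following two steps.

\emph{Extension.} Choose a block $B=[i,j)$ with the smallest $R(B)$. If
$R(B)>1/\rho$, stop. Otherwise raise $r$ to $R(B)$. This preserves \eqref{I1} and
\eqref{I2} for all blocks, since $w$ is nonincreasing.

As $m(B)/|B|>1/r\ge\rho$, the block $B$ is not $\kappa$-admissible. Thus $i\ge1$
and $\kappa|B|<1$. If $\kappa>0$, then $B$ lies in an admissible interval of length
$\lceil1/\kappa\rceil\le1/\nu$, so $\nu m(B)\le\rho$. The last inequality is
trivial if $\kappa=0$. Hence $N:=|B|+1=r\,m(B)$ satisfies $N\ge\max\{2,r\}$ and
$\nu N\le\rho r\le1$.

The index $i-1$ lies in no block, and in particular not in $S$. Replace $B$ by
$B'=[i-1,j)$. Then $|B'|/m(B')=r$ and $R(B')=r(1+1/N)=:r'$, so $B'$ satisfies
\eqref{I1}. Multiply the inequality of Lemma~\ref{l.ext}, with $a=a(r)$, by
$w(r')$. Using \eqref{w}, $J(B)\ge0$ and $w(r')\le w(r)$, we get
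\[
w(r')J(B')-w(r)a(r')D_{i-1}
\ge w(r)J(B)-w(r)a(r)D_i-w(r)\varepsilon_{i-1}\ge X(B').
\]
The last step is \eqref{I2} for $B$. Thus $B'$ satisfies \eqref{I2}.

\emph{Merging.} If there is a block $A=[h,i-1)$, replace $A$ and $B'$ by
$U=A\cup B'$. Clearly $|U|/m(U)\le r$. The number
\[
R(U)=\frac{(|A|+1)+|B'|}{m(A)+m(B')}=\frac{|A|+(|B'|+1)}{m(A)+m(B')}
\]
is a weighted average of $R(A)\ge r$ and $|B'|/m(B')=r$. It is also a weighted
average of $|A|/m(A)\le r$ and $R(B')>r$. Therefore
$r\le R(U)\le\min\{R(A),R(B')\}$, and $U$ satisfies \eqref{I1}. By
Lemma~\ref{l.super} and the monotonicity of $w$ and $a$,
\[
w(R(U))J(U)\ge w(R(A))J(A)+w(R(B'))J(B')\ge w(r)a(R(U))D_h+X(U),
\]
which is \eqref{I2} for $U$.

Each extension covers a new index of $[0,k)$, so the procedure stops. At that time
$R(B)>1/\rho$ for every block. By \eqref{I2} and Lemmas~\ref{l.super}
and~\ref{l.w},
\[
\sum_BX(B)\le w(1/\rho)\sum_BJ(B)\le w(1/\rho)J(0,k)
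\le\chi_\lambda(\rho)(F_0-F_k).
\]
Finally, list the covered indices in the order in which they were covered,
beginning with $S$. If $t$ is the $l$th index, summing the left inequality of
\eqref{I1} over the blocks present just after $t$ was covered gives $l\le r_t|S|$.
Hence $w(r_t)\le\chi_\lambda(|S|/l)$. These bounds are nonincreasing in $l$, so the
rearrangement inequality gives
$\sum_tw(r_t)\varepsilon_t\le\sum_{l=1}^k\chi_\lambda(|S|/l)\varepsilon_{[l]}$.
Adding the last two estimates proves the claim.
\end{proof}

\subsection{Worst-case complexity analysis}

We begin with Algorithm 1. To get the sharp exponent, we measure distances between
the points $\bv_t$ rather than between the iterates.

\begin{theorem}\label{t.main}
Suppose Assumption~\ref{ass} holds globally and $\{\bx_t\}$ is generated by
Algorithm 1. Let $\lambda=\sqrt\gamma$ and $\kappa=\beta\mu$. For every $k\ge1$ and
every nonempty $S\subseteq[0,k)$,
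\begin{equation}\label{bound}
\sum_{t\in S}E(\bx_t)\le\frac2\gamma\Big(
\beta\big(f(\bx_0)-f(\bx_k)\big)\,\chi_\lambda(\rho_\kappa(S))
+(1-\gamma)\sum_{l=1}^k\chi_\lambda(|S|/l)\,\omega_{[l]}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We verify \eqref{H1}--\eqref{H3} for
\[
F_t=\beta f(\bx_t),\quad D_t=\Delta p(\bz_t^*;\bx_t),\quad\bV_t=\bv_t,\quad
\bG_t=\bx_t-\bz_t^*,\quad\varepsilon_t=(1-\gamma)\omega_t .
\]
Condition \eqref{H2} is \eqref{Edp}. Let $\psi=\frac12\|\cdot\|^2-\beta f$ and
$\mathcal B(\by,\bx)=\psi(\by)-\psi(\bx)-\la\nabla\psi(\bx),\by-\bx\ra$, and note
that $\nabla\psi(\bx_t)=\bv_t$. Since $\beta L\le1$, we have
$0\le\mathcal B(\by,\bx)\le\frac{1+\kappa}2\|\by-\bx\|^2$ for all
$\bx,\by\in\R^n$. By \cite[Theorem 2.1.5]{Nesterov}, this implies
$\mathcal B(\by,\bx)\ge\frac1{2(1+\kappa)}\|\nabla\psi(\by)-\nabla\psi(\bx)\|^2$.
Thus
\begin{equation}\label{coco}
\mathcal B(\bx_i,\bx_j)\ge\tfrac{1-\nu}2\|\bv_i-\bv_j\|^2
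\qquad\text{for all }i,j.
\end{equation}
By \eqref{dp} and $\bx_{t+1}=\bz_t$,
\[
F_t-F_{t+1}=\Delta p(\bz_t;\bx_t)+\mathcal B(\bx_{t+1},\bx_t).
\]
Together with \eqref{crit} and \eqref{coco}, this gives \eqref{H3}.

For \eqref{H1}, let $M(\bv)=\frac12\|\bv-\mathcal P_\Omega(\bv)\|^2$. This function
is convex, and $\nabla M(\bv_t)=\bv_t-\bz_t^*$. Since
$D_t=\frac12\|\bx_t-\bv_t\|^2-M(\bv_t)$,
\[
F_t-D_t=\big[\la\bx_t,\bv_t\ra-\psi(\bx_t)\big]-\tfrac12\|\bv_t\|^2+M(\bv_t).
\]
Let $\bW=\bv_j-\bv_i$. From $t=i$ to $t=j$, the bracket changes by
$\la\bx_i,\bW\ra+\mathcal B(\bx_i,\bx_j)$. The second term changes by
$-\la\bv_i,\bW\ra-\frac12\|\bW\|^2$, and the third by at least
$\la\bv_i-\bz_i^*,\bW\ra$. Adding these and using \eqref{coco} proves \eqref{H1}.

Finally, $J(t,t+1)+\varepsilon_t\ge\gamma D_t\ge\frac\gamma2E(\bx_t)$, so
\eqref{bound} follows from Proposition~\ref{p.set}.
\end{proof}

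Since $\chi_\lambda\le1$, the choice $S=[0,k)$ gives \eqref{old}. At the other
extreme, $S=\{k\}$ and $\omega_t\equiv0$ give
\[
E(\bx_k)\le\frac{46}\gamma\,\beta(f(\bx_0)-\underline f)\,
\max\Big\{\frac1{k+1},\,\beta\mu\Big\}^{\sqrt\gamma}.
\]
The sets in between describe how the residuals are distributed.

\begin{corollary}\label{c.rates}
In the setting of Theorem~\ref{t.main}, suppose $\omega_t\le\bar\omega/(t+1)$ for
all $t$, and let
$C=\frac{92}\gamma\big(\beta(f(\bx_0)-\underline f)+4\bar\omega\big)$. Let $k\ge1$
satisfy $k\beta\mu\le1$, which is no restriction when $\mu=0$. Then:
\begin{enumerate}
\item[(i)] The $m$th largest of $E(\bx_k),\dots,E(\bx_{2k-1})$ is at most
$\frac Ck(k/m)^{1-\sqrt\gamma}$. In particular, $E(\bx_k)\le Ck^{-\sqrt\gamma}$.
\item[(ii)] For $1\le s<1/(1-\sqrt\gamma)$,
\[
\Big(\frac1k\sum_{t=k}^{2k-1}E(\bx_t)^s\Big)^{1/s}
\le\frac{C}{(1-s(1-\sqrt\gamma))^{1/s}}\cdot\frac1k .
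\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S\subseteq[k,2k)$ have $m$ elements. Apply Theorem~\ref{t.main} to the run
started at $k_0=\lfloor k/2\rfloor$, where $f(\bx_{k_0})\le f(\bx_0)$ by
\eqref{H3}. Every admissible interval meeting $S-k_0$ has length at least $k/2$.
Hence $\chi_\lambda(\rho_\kappa(S-k_0))\le46(m/k)^\lambda$. For $t\ge k_0$ we have
$\omega_t\le2\bar\omega/k$, and
\[
(1-\gamma)\sum_{l=1}^{2k}\chi_\lambda(m/l)
\le23(1-\lambda^2)\,m^\lambda\,\frac{(2k)^{1-\lambda}}{1-\lambda}
\le92\,k\,(m/k)^\lambda .
\]
It follows that $\sum_{t\in S}E(\bx_t)\le C(m/k)^\lambda$. Taking for $S$ the
indices of the $m$ largest residuals proves (i). Part (ii) follows from (i) and
$\frac1k\sum_{m=1}^k(m/k)^{-s(1-\lambda)}\le\int_0^1y^{-s(1-\lambda)}\,dy$.
\end{proof}

We next treat Algorithm 2, together with Algorithm 1 when $f$ is controlled only on
$\Omega$. Here we use the Moreau envelope, as is customary for weakly convex
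problems \cite{DD}. Define
\[
\underline\alpha=\min\Big\{\alpha,\frac{\theta(1-\eta)}{\beta L}\Big\},\qquad
(\sigma_1,\sigma_2)=
\begin{cases}
(1,\ 1-\beta L)&\text{for Algorithm 1},\\
(\eta\underline\alpha,\ \eta)&\text{for Algorithm 2}.
\end{cases}
\]

\begin{theorem}\label{t.ls}
Suppose Assumption~\ref{ass} holds, $\{\bx_t\}$ is generated by Algorithm 1 or 2,
and $\sigma:=\sigma_2-\beta\mu>0$. Let $\lambda=\sqrt{\gamma\sigma_1\sigma}$ and
$\kappa=\beta\mu/\sigma$. For every $k\ge1$ and every nonempty $S\subseteq[0,k)$,
\[
\sum_{t\in S}E(\bx_t)\le\frac2\gamma\Big(
\frac\beta{\sigma_1}\big(f(\bx_0)-f(\bx_k)\big)\,\chi_\lambda(\rho_\kappa(S))
+(1-\gamma)\sum_{l=1}^k\chi_\lambda(|S|/l)\,\omega_{[l]}\Big).
\]
\end{theorem}

\begin{proof}
Let $F_t=\beta f(\bx_t)$. We first show that
\begin{equation}\label{dec}
F_t-F_{t+1}\ge\sigma_1\Delta p(\bz_t;\bx_t)
+\tfrac{\sigma_2}2\|\bx_{t+1}-\bx_t\|^2 .
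\end{equation}
For Algorithm 1, this follows from \eqref{dp} and the descent lemma. For
Algorithm 2, \eqref{crit} gives $-\beta\la\bg_t,\bd_t\ra\ge\frac12\|\bd_t\|^2$. By
the descent lemma, every trial stepsize not exceeding $(1-\eta)/(\beta L)$ then
satisfies \eqref{armijo}, so $\alpha_t\ge\underline\alpha$ (compare
\cite[Lemma 3.3]{ZWWY}). Now \eqref{armijo} reads
$F_t-F_{t+1}\ge\eta\alpha_t(\Delta p(\bz_t;\bx_t)+\frac12\|\bd_t\|^2)$, and
\eqref{dec} follows since $\alpha_t\ge\alpha_t^2$.

The function $\Theta_t(\by)=\beta f(\by)+\frac{\sigma_2}2\|\by-\bx_t\|^2$ is
$\sigma$-strongly convex on $\Omega$. Let $\by_t$ be its minimizer there, and set
\[
D_t=F_t-\Theta_t(\by_t),\quad\bV_t=\frac{\sigma_2}{\sqrt\sigma}\,\bx_t,\quad
\bG_t=\sqrt\sigma\,(\bx_t-\by_t),\quad\varepsilon_t=\sigma_1(1-\gamma)\omega_t .
\]
Note that $\nu=1-\sigma/\sigma_2$. Strong convexity and $\Theta_t(\bx_t)=F_t$ give
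\eqref{H2}. With $\bd=\bx_j-\bx_i$, strong convexity also gives
\begin{align*}
\Theta_j(\by_j)&=\Theta_i(\by_j)+\sigma_2\la\bx_i-\by_j,\bd\ra
+\tfrac{\sigma_2}2\|\bd\|^2\\
&\ge\Theta_i(\by_i)+\sigma_2\la\bx_i-\by_i,\bd\ra
+\tfrac\sigma2\|\by_j-\by_i\|^2-\sigma_2\la\by_j-\by_i,\bd\ra
+\tfrac{\sigma_2}2\|\bd\|^2\\
&\ge\Theta_i(\by_i)+\sigma_2\la\bx_i-\by_i,\bd\ra
-\tfrac12\big(\sigma_2^2/\sigma-\sigma_2\big)\|\bd\|^2,
\end{align*}
which is \eqref{H1}.

Since $\sigma\le1$, the point $\bx_t+\sigma(\by_t-\bx_t)$ is feasible. Evaluating
\eqref{dp} there and using Assumption~\ref{ass}(ii), we get
\[
\Delta p(\bz_t^*;\bx_t)\ge
\sigma\Big(F_t-\beta f(\by_t)-\frac{\beta\mu+\sigma}2\|\by_t-\bx_t\|^2\Big)
=\sigma D_t .
\]
Also $(1-\nu)\|\bV_{t+1}-\bV_t\|^2=\sigma_2\|\bx_{t+1}-\bx_t\|^2$. Hence
\eqref{dec} and \eqref{crit} yield
\[
J(t,t+1)\ge\big(\sigma_1\gamma\Delta p(\bz_t^*;\bx_t)-\varepsilon_t\big)_+ .
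\]
This implies \eqref{H3}. By \eqref{Edp}, it also implies
$J(t,t+1)+\varepsilon_t\ge\frac12\sigma_1\gamma E(\bx_t)$.
Proposition~\ref{p.set} completes the proof.
\end{proof}

For $S=[0,k)$ and $\underline\alpha=\theta(1-\eta)/(\beta L)$, the bound for
Algorithm 2 gives that of \cite[Theorem 3.9]{ZWWY}. For convex $f$ and
$\omega_t\equiv0$, it gives the last-iterate rate
$O(k^{-\eta\sqrt{\underline\alpha\gamma}})$. For Algorithm 1, the exponent tends to
$\sqrt\gamma$ as $\beta L\to0$.

\section{Inexact Projections onto the Nonnegative Orthant}\label{s.lower}

In this section, we prove the lower bound in \eqref{main} with $\Omega=\R^n_+$.
Throughout, $\lambda=\sqrt\gamma\in(0,1)$ and $\omega_t\equiv0$. We start with a
linear objective. The inexact projections raise some coordinates above zero shortly
before the iterations in $S$, and these coordinates then contribute to the
residual.

\begin{lemma}\label{l.lin}
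Let $S\subseteq[0,K)$ have $m\ge1$ elements. There are a dimension $n$, a unit
vector $\bb\in\R^n$ with positive entries, and points $\bx_t\in\R^n_+$ such that,
for $\beta f=\la\bb,\cdot\ra$ and $\Omega=\R^n_+$:
\begin{enumerate}
\item[(i)] $\bz_t=\bx_{t+1}$ satisfies \eqref{crit} for all $t\ge0$;
\item[(ii)] $E(\bx_t)\ge\gamma$ for all $t\in S$;
\item[(iii)] $0<\la\bb,\bx_0\ra\le m(K/m)^\lambda$;
\item[(iv)] the vector $\bar\bb$ that equals $\bb$ on the support of $\bx_0$ and
vanishes elsewhere satisfies $\|\bar\bb\|^2\le(m/(1+\min S))^{1-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct functions of $r\ge1$ and then average them over finitely many cells.
Let $\pi$ be the probability measure on $(1,\infty)$ with density
$(1-\lambda)r^{\lambda-2}$. For $h\ge1$ and $s\ge0$,
\begin{equation}\label{mom}
\int_h^\infty(h/r)^s\,d\pi(r)=h^{\lambda-1}\,\frac{1-\lambda}{1-\lambda+s}.
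\end{equation}
Define the linear operator
\[
(TQ)(r)=\lambda Q(r)-\lambda(1+\lambda)r^{-\lambda}\int_1^rs^{\lambda-1}Q(s)\,ds .
\]
Direct integration gives, for $h\ge1$,
\begin{equation}\label{T}
T\bm1_{\{r>h\}}=\big((1+\lambda)(h/r)^\lambda-1\big)\bm1_{\{r>h\}},\qquad
T(r-h)_+=h\big(1-(h/r)^\lambda\big)_+ .
\end{equation}
By \eqref{mom}, the second function has integral $\lambda h^\lambda$ with respect
to $\pi$. In particular, $Y:=T(r-1)=1-r^{-\lambda}$ satisfies $0\le Y\le1$ and
$\int Y\,d\pi=\lambda$.

Set $Q_t=0$ for $t>\max S$. For $t\le\max S$, define $Q_t$ by the backward
recursion
\[
Q_t(r)=\begin{cases}Q_{t+1}(r)+r-1,&t\in S,\\
(Q_{t+1}(r)-1)_+,&t\notin S.\end{cases}
\]
This is Lindley's recursion \cite{Lindley}, and induction shows that
\begin{equation}\label{Q}
Q_t(r)=\max_{j>t}\big(r\,|S\cap[t,j)|-(j-t)\big)_+ .
\end{equation}
Thus $Q_t$ is convex, piecewise linear and nondecreasing, with $Q_t(1)=0$. For
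$t\le\max S$ it is unbounded, and we let $h_t$ be its largest zero. Then $Q_t$ is a
finite nonnegative combination of functions $(r-h)_+$ with $h\ge h_t$. By
\eqref{T}, the function $X_t:=TQ_t$ is bounded and nonnegative, and it vanishes on
$[1,h_t]$.

The points $h_t$ cut $(1,\infty)$ into finitely many cells $C_1,\dots,C_n$ of
positive measure. Define
\[
b_l=\pi(C_l)^{1/2},\qquad(\Pi X)_l=\frac1{b_l}\int_{C_l}X\,d\pi,\qquad
\bx_t=\Pi X_t .
\]
Then $\|\bb\|=1$ and $\Pi1=\bb$. The map $\Pi$ preserves order, and it satisfies
$\la\bb,\Pi X\ra=\int X\,d\pi$ and $\|\Pi X\|^2\le\int X^2\,d\pi$.

(i) For $t>\max S$, the point $\bx_t=\bx_{t+1}=\bm0$ is its own exact projection
step. Let $t\le\max S$. In \eqref{dp}, a coordinate where $\bx_t$ vanishes
contributes at most $0$, and any other coordinate contributes at most $b_l^2/2$.
Therefore
\[
\Delta p(\bz_t^*;\bx_t)\le\tfrac12\pi\big((h_t,\infty)\big)
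=\tfrac12h_t^{\lambda-1}.
\]
On the other hand,
\[
\Delta p(\bx_{t+1};\bx_t)\ge\Phi(X_{t+1}-X_t),\qquad\text{where}\quad
\Phi(Z):=-\int\big(Z+\tfrac12Z^2\big)\,d\pi .
\]
So it suffices to show that $\Phi(X_{t+1}-X_t)\ge\frac\gamma2h_t^{\lambda-1}$.

If $t\in S$, then $h_t=1$ and $X_{t+1}-X_t=-Y$. Since $Y^2\le Y$, we have
$\Phi(-Y)\ge\lambda/2\ge\gamma/2$.

If $t\notin S$, then
\[
Q_{t+1}-Q_t=\min\{1,Q_{t+1}\}=\int_0^1\bm1_{\{r>h(u)\}}\,du,
\]
where $h(u)=\max\{r\ge1:Q_{t+1}(r)\le u\}\le h_t$. By \eqref{T} and \eqref{mom},
\[
\Phi(T\bm1_{\{r>h\}})
=\frac12\int_h^\infty\big(1-(1+\lambda)^2(h/r)^{2\lambda}\big)\,d\pi
=\frac\gamma2h^{\lambda-1}.
\]
Since $T$ is linear and $\Phi$ is concave, Jensen's inequality gives
\[
\Phi(X_{t+1}-X_t)\ge\frac\gamma2\int_0^1h(u)^{\lambda-1}\,du
\ge\frac\gamma2h_t^{\lambda-1}.
\]

(ii) For $t\in S$ we have $X_t=X_{t+1}+Y\ge Y$. Hence
$\bx_t-\bz_t^*=\min\{\bx_t,\bb\}\ge\Pi Y$, and
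$E(\bx_t)\ge\la\bb,\Pi Y\ra^2=\gamma$.

(iii) Write $Q_0=\sum_in_i(r-s_i)_+$ with $n_i>0$ and $s_i\ge1$. For large $r$,
\eqref{Q} gives $Q_0(r)=rm-(1+\max S)$. Thus $\sum_in_i=m$ and
$\sum_in_is_i\le K$. By concavity,
\[
0<\la\bb,\bx_0\ra=\lambda\sum_in_is_i^\lambda\le m(K/m)^\lambda .
\]

(iv) By \eqref{Q}, $Q_0(r)\le(rm-1-\min S)_+$, so $h_0\ge(1+\min S)/m$. The claim
follows from $\|\bar\bb\|^2\le h_0^{\lambda-1}$.
\end{proof}

When $\mu>0$, a concave part of the objective can postpone this example for any
number of iterations. This gives the lower bound for every set $S$.

\begin{theorem}\label{t.lower}
Let $\gamma\in(0,1)$, $L>0$, $\mu\in[0,L]$ and $\beta>0$, and let $S$ be a finite
nonempty set of nonnegative integers. There are an objective $f$ satisfying
Assumption~\ref{ass} globally, with $\Omega=\R^n_+$ and
$\underline f=\min_\Omega f=0$, and points $\bx_t\in\Omega$ such that
$\bz_t=\bx_{t+1}$ satisfies \eqref{crit} with $\omega_t=0$ for all $t$, and
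\[
\sum_{t\in S}E(\bx_t)\ge\frac\gamma3\,\rho_{\beta\mu}(S)^{\sqrt\gamma}\,
\beta(f(\bx_0)-\underline f)>0 .
\]
This sequence is a run of Algorithm 1 if $\beta\le1/L$, and a run of Algorithm 2 if
$\alpha=1$.
\end{theorem}

\begin{proof}
Let $\kappa=\beta\mu$ and $\rho=\rho_\kappa(S)$. Choose an admissible interval
$I=[i,i+K)$ with $m:=|S\cap I|=\rho K$, and put $i_0=(i-K)_+$. Apply
Lemma~\ref{l.lin} to $(S\cap I)-i_0\subseteq[0,2K)$ and call the resulting points
$\by_t$. Then $\la\bb,\by_0\ra\le2m\rho^{-\lambda}$. If $i_0=0$, take
$\beta f=\la\bb,\cdot\ra$ and $\bx_t=\by_t$. The claimed bound follows from
$\sum_{t\in S}E(\bx_t)\ge\gamma m$.

Suppose $i_0>0$. Then $\kappa K\ge1$ by admissibility, and
$\|\bar\bb\|^2\le\rho^{1-\lambda}$ by Lemma~\ref{l.lin}(iv). Define
\[
\beta f(\bx)=\la\bb,\bx\ra-H\big(\la\bar\bb,\bx-\by_0\ra\big),\qquad
H(s)=\int_0^{s_+}\min\Big\{\frac{\kappa u}{\|\bar\bb\|^2},1\Big\}\,du .
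\]
This function is concave and has a $\mu$-Lipschitz gradient on $\R^n$. Since
$0\le H(s)\le s_+$, we have $f\ge0=f(\bm0)$ on $\R^n_+$. Thus Assumption~\ref{ass}
holds globally.

Set $\bx_{i_0+t}=\by_t$ for $t\ge0$. By Lemma~\ref{l.lin}(i), the sequence
$\la\bb,\by_t\ra$ is nonincreasing, so
\[
\la\bar\bb,\by_t\ra\le\la\bb,\by_t\ra\le\la\bb,\by_0\ra=\la\bar\bb,\by_0\ra .
\]
Hence $\beta\nabla f(\by_t)=\bb$, and parts (i) and (ii) of the lemma remain valid
for $f$. For $1\le l\le i_0$, set
\[
\bx_{i_0-l}=\by_0+\frac{1-(1+\kappa)^{-l}}\kappa\,\bar\bb .
\]
At this point $\beta\nabla f=(\bb-\bar\bb)+(1+\kappa)^{-l}\bar\bb$. The gradient
step therefore leads to $\bx_{i_0-l+1}-(\bb-\bar\bb)$, whose projection is
$\bx_{i_0-l+1}$. So the first $i_0$ steps are exact. Finally,
\[
\beta f(\bx_0)\le\la\bb,\by_0\ra+\|\bar\bb\|^2/\kappa
\le2m\rho^{-\lambda}+K\rho^{1-\lambda}=3m\rho^{-\lambda},
\]
while $\sum_{t\in S}E(\bx_t)\ge\gamma m$. This proves the bound.

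In both cases $f$ is concave and $\la\bg_t,\bz_t-\bx_t\ra\le0$. Therefore the unit
step satisfies \eqref{armijo}, and $f(\bx_0)\ge f(\by_0)>0$.
\end{proof}

Theorems~\ref{t.main} and~\ref{t.lower} together prove \eqref{main}. Consider
$S=\{k\}$. For $\mu=0$, the worst case of $E(\bx_k)$ has exact order
$k^{-\sqrt\gamma}$. The power mean in Corollary~\ref{c.rates}(ii) can then be as
large as a constant times $k^{-\sqrt\gamma-1/s}$, so it admits no uniform $O(1/k)$
bound when $s>1/(1-\sqrt\gamma)$. For $\mu>0$, the worst case of $E(\bx_k)$ stays
of order $(\beta\mu)^{\sqrt\gamma}$ once $k\ge1/(\beta\mu)$.

It was suggested in \cite[\S5]{ZWWY} that the threshold could be increased towards
$1$ during the run. The two theorems show how fast this must be done for the last
iterate to attain the ergodic rate.

\begin{corollary}\label{c.iff}
Run Algorithm 1 with $\omega_t\equiv0$ and a nondecreasing sequence of thresholds
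$\gamma_t\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that
$E(\bx_k)\le C\beta(f(\bx_0)-\underline f)/k$ for all $k\ge1$ and all runs on
problems satisfying Assumption~\ref{ass} globally with $\mu=0$.
\item[(ii)] $1-\gamma_k=O(1/\log k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{crit} remains true when the threshold is decreased. The proof of
Corollary~\ref{c.rates} uses the threshold only from iteration
$k_0=\lfloor k/2\rfloor$ on. Since $\sqrt{\gamma_{k_0}}\ge\gamma_{k_0}$, it gives
\[
kE(\bx_k)\le\frac{92}{\gamma_0}\,\beta(f(\bx_0)-\underline f)\,k^{1-\gamma_{k_0}}.
\]
Thus (ii) implies (i).

Conversely, take the example of Theorem~\ref{t.lower} for $\gamma=\gamma_k$,
$\mu=0$ and $S=\{k\}$, and continue it with exact projections from $\bx_k$ on. This
is a valid run. Since $1-\sqrt{\gamma_k}\ge(1-\gamma_k)/2$, it satisfies
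\[
(k+1)E(\bx_k)\ge\frac{\gamma_0}3\,\beta(f(\bx_0)-\underline f)\,
(k+1)^{(1-\gamma_k)/2}.
\]
Hence (i) forces $(1-\gamma_k)\log k$ to be bounded.
\end{proof}

\section{Conclusions}\label{s.c}

We have extended the ergodic complexity bound of IGPM to arbitrary finite sets of
iterations. For constant stepsizes and globally smooth objectives, the worst-case
sum of the residuals is determined by the density of the set raised to the power
$\sqrt\gamma$. The threshold $\gamma$, which affects only the constant in the
ergodic bound, thus determines the order of the last-iterate rate.

Some questions remain open. The two sides of \eqref{main} differ by a factor of at
most $138/\gamma^2$, and the dimension of our examples depends on $S$. We also do
not know the best exponent for the line search, or for objectives that are smooth
only on $\Omega$.

\end{document}
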